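# One peak or two: the position of the maximum of vicious walkers at given height

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $p$ non-intersecting Brownian bridges from $0$ to $0$ on the unit time interval, and ask for the time $\tau_M$ at which the top path peaks, given the height $M$ of the peak. For every $p$ we prove that there is a single critical height $M_p^*$: the conditional density of $\tau_M$ has exactly two maxima for $M<M_p^*$ and one for $M\ge M_p^*$. This height increases with $p$, and $3(M_p^*)^2=p+1/\sqrt2+O(p^{-1/2})$. We show that $|\tau_M-\frac12|$ decreases with $M$ in the likelihood ratio order. We also obtain the limiting conditional law of $\tau_M$ in the whole left tail $p-M^2\gg p^{1/3}$, with an explicit error bound. As a consequence, if the maximum of the Airy$_2$ process minus a parabola equals $-H$, its position divided by $\sqrt{H/2}$ has, as $H\to\infty$, the limiting density $\frac{8}{3\pi}(1-y^2)^{3/2}$ on $[-1,1]$.

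## Introduction

An interface grown from a seed is rough, and the height and position of its summit are among its simplest global observables. In the Kardar-Parisi-Zhang (KPZ) class in $1+1$ dimensions, they are described at long times by the maximum $\mathcal M$ of $\mathcal A_2(r)-r^2$ and its position $\mathcal T$, where $\mathcal A_2$ is the Airy$_2$ process [1–3]. The same pair gives the energy and the free endpoint of an optimal directed polymer. A finite version of the problem is provided by a "watermelon" of $p$ vicious walkers, *i.e.* standard Brownian bridges from $0$ to $0$ on $[0,1]$ conditioned not to meet. Its top path reaches a maximal height $M$, typically close to $\sqrt p$, at a time $\tau_M$.

Rambeau and Schehr [4,5] computed the joint probability density function (pdf) $P_p(M,\tau)$ of this pair. They observed in Ref. [4] that $\tau\mapsto P_p(M,\tau)$ has one peak for large $M$ but two for small $M$, and that the height $M_p^*$ at which the shape changes grows slowly with $p$.

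Much has been learnt since. The law of $(\mathcal M,\mathcal T)$ is known [6–8], as are the tails of $\mathcal T$ [9]. For finite $p$, Nguyen and Remenik related $M$ to the Laguerre Orthogonal Ensemble [10], and obtained a Fredholm formula for $P_p$ and tail bounds for $\tau_M$ [11]. Conditioning on an unusually *high* maximum or energy localizes the optimizer [7,12]. On the *low* side, polymers delocalize [13], and walkers kept below a low ceiling stick to it during a finite interval of time [14] (see Ref. [15] for the critical case). These works do not give the law of $\tau_M$ in the left tail of $M$, and we know of no analysis of $M_p^*$.

In this Letter we ask where a watermelon of prescribed height has its summit, and when the middle stops being the most likely place. We prove the following.

**(i)** For each $p\ge1$ there is a height $M_p^*$ with this property. For $M\ge M_p^*$, $P_p(M,\tau)$ is a strictly decreasing function of $|\tau-\frac12|$. For $0<M<M_p^*$, it first increases and then decreases, strictly, with $|\tau-\frac12|$.

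**(ii)** The sequence $M_p^*$ is strictly increasing, and
$$p<3(M_p^*)^2\le p+2,\qquad 3(M_p^*)^2=p+\frac1{\sqrt2}+O(p^{-1/2}).\tag{1}$$

**(iii)** For $0<M<M'$, the ratio $P_p(M',\tau)/P_p(M,\tau)$ strictly decreases with $|\tau-\frac12|$.

**(iv)** For $0<M<\sqrt p$, set
$$Y=\frac{M\,(2\tau_M-1)}{\sqrt{2(p-M^2)\,\tau_M(1-\tau_M)}},\qquad \omega(y)=\frac{8}{3\pi}(1-y^2)_+^{3/2}.\tag{2}$$
The conditional pdf of $Y$ given $M$ is everywhere at least
$$(1-\eta)\,\omega(y),\qquad \eta=\frac32\sqrt{\frac{p}{(p-M^2)^3}}.\tag{3}$$
In particular, it is within total variation distance $\eta$ of $\omega$.

Since (3) holds for all $p$ and all $M<\sqrt p$, it reaches the KPZ scale, where it gives the law of the polymer endpoint in the left tail of $\mathcal M$.

## Method

The idea is to relate $P_p$ to a least-squares problem, whose residual oscillates in a way that can be controlled by counting zeros. We set $x=M^2$, $\kappa=x/2$, $t=1/s=\tau/(1-\tau)$ and
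$$G=\frac{M(2\tau-1)}{\sqrt{\tau(1-\tau)}},\qquad v=\kappa(t+s)=x+\frac{G^2}{2}=\frac{x}{2\tau(1-\tau)}-x.\tag{4}$$
Thus $v$ increases from $x$ to $\infty$ with $|\tau-\frac12|$. A prime, or $\partial$, denotes $\partial_v$, and a dot denotes $\partial_x$ at fixed $v$. Let $\mathcal V_n$ be the space of functions $e^{-v}q(v)$, with $q$ a real polynomial of degree $<n$. For $a>0$, the fractional integral
$$I^af(v)=\frac1{\Gamma(a)}\int_0^\infty w^{a-1}f(v+w)\,dw\tag{5}$$
preserves $\mathcal V_n$ and the leading coefficient of $q$. It commutes with $\partial$ and satisfies $I^aI^b=I^{a+b}$. With $F_p(x)=\mathrm{Prob}(M^2\le x)$, we define $K_p$ by
$$P_p(M,\tau)=\frac{F_p(x)\,K_p(v)}{\sqrt{2\pi}\,[\tau(1-\tau)]^{3/2}},\tag{6}$$
leaving its dependence on $x$ implicit. The aim of this section is to prove that
$$K_p=I^{1/2}W_p,\tag{7}$$
where $W_p$ *is the element of $\mathcal V_p$ closest to the straight line $p-v$ in $L^2[-x,x]$.* We do so by showing that both sides obey the same ladder equations in $p$.

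**The joint pdf as a reproducing kernel.** First let the walkers start at distinct distances $a_i>0$ below the level $M$, and end at distinct distances $b_j>0$. For a single Brownian motion, let $g$ be the propagator below $M$, and let $f$ be the joint density of the maximum, its time and the endpoint [16]. With $\alpha=a^2/2$ and $\beta=b^2/2$,
$$g(a,b)=\sqrt{\tfrac2\pi}\,ab\,e^{-\alpha-\beta}\phi(\alpha,\beta),\qquad f(a,b)=\frac{ab\,e^{-\alpha-\beta}\,e^{-\alpha s-\beta t}}{\pi[\tau(1-\tau)]^{3/2}},\tag{8}$$
where $\phi=\sinh(ab)/(ab)$.

The path-switching argument of Karlin and McGregor [17] leaves the upper envelope of the paths unchanged. For independent paths, one of them realizes the maximum while the others stay below it. Summing over permutations, the joint pdf is therefore $\mathrm{Prob}(\max\le M)\,\mathrm{tr}(\mathsf g^{-1}\mathsf f)$, with $\mathsf g_{ij}=g(a_i,b_j)$ and $\mathsf f_{ij}=f(a_i,b_j)$. The probability is $\det\mathsf g$ divided by the free determinant, which does not depend on $M$.

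Let $d\sigma=d^2z/(2\pi\sqrt{1-|z|^2})$ on the unit disk. Its moments are $\int z^j\bar z^k\,d\sigma=\delta_{jk}\,k!/(3/2)_k$, where $(\cdot)_k$ is the rising factorial. Hence $\phi=\int e^{-\alpha z-\beta\bar z}\,d\sigma$. For real polynomials we introduce the scalar product
$$\langle q_1,q_2\rangle=\int q_1(z)\,q_2(\bar z)\,e^{-\kappa(z+\bar z)}\,d\sigma ,$$
with monic orthogonal polynomials $Q_n=z^n+\delta_nz^{n-1}+\cdots$, where $\delta_0=0$, and squared norms $h_n$.

We now merge the endpoints, $\alpha_i,\beta_j\to\kappa$. The paths converge in law to the watermelon, whose maximizer is almost surely unique. After taking divided differences, the matrix $\phi(\alpha_i,\beta_j)$ tends, up to row and column factors, to the Gram matrix of $1,\dots,z^{p-1}$. The pdf converges locally uniformly, and we obtain (6) with
$$K_p=e^{-v}\sum_{n<p}\frac{Q_n(t)Q_n(s)}{h_n},\qquad F_p=C_p\,x^{p(p+1)/2}e^{-px}\prod_{n<p}h_n,\tag{9}$$
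where $C_p$ is a constant. This is Eq. (8) of Ref. [4] in another basis. Since $Q_n(t)Q_n(1/t)$ is a polynomial of degree at most $n$ in $t+1/t$, we have $K_p\in\mathcal V_p$. We put $K_0=0$.

**Recurrences.** Let $D=\partial_z-\kappa$. Then
$$\langle zDq_1,q_2\rangle=\langle q_1,zDq_2\rangle,\qquad \langle Dq_1,q_2\rangle=\langle q_1,z(zD+\tfrac32)q_2\rangle .\tag{10}$$
Indeed, absorbing $e^{-\kappa z}$ into $q_1$ and $q_2$ and expanding in powers of $z$ reduces these identities to the case of $\kappa=0$ and monomials. There they follow from the moments of $\sigma$.

Put $\gamma_0=0$, $\gamma_n=h_n/h_{n-1}$, $\epsilon_n=1-\gamma_n$ and $d_n=\kappa(\delta_{n+1}-\delta_n)$. For $n\ge1$ we have $0<\gamma_n<1$, because $h_n\le\langle zQ_{n-1},zQ_{n-1}\rangle<h_{n-1}$. By (10) and orthogonality,
$$\begin{aligned}
zDQ_n&=-\kappa Q_{n+1}+(n+d_n)Q_n-\kappa\gamma_nQ_{n-1},\\
DQ_n&=-\kappa Q_n+nQ_{n-1}-\kappa\gamma_n\gamma_{n-1}Q_{n-2},\\
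z(zD+\tfrac32)Q_{n-1}&=-\kappa Q_{n+1}+(n/\gamma_n)Q_n-\kappa Q_{n-1},
\end{aligned}\tag{11}$$
the last two lines for $n\ge1$. Subtract the third line from the first. The left side is $z[DQ_n-(zD+\frac32)Q_{n-1}]$, and the bracket can be evaluated from the first two lines. This gives
$$z\big[\kappa\epsilon_n\gamma_{n-1}Q_{n-2}-(d_{n-1}+\tfrac12)Q_{n-1}\big]=(d_n-n\epsilon_n/\gamma_n)Q_n+\kappa\epsilon_nQ_{n-1}.$$
The coefficients of $z^n$ and $z^{n-1}$ yield, for $n\ge1$,
$$d_n+d_{n-1}+\tfrac12=\frac{n\epsilon_n}{\gamma_n},\qquad d_{n-1}(d_{n-1}+\tfrac12)=\kappa^2\epsilon_{n-1}\epsilon_n .\tag{12}$$
This discrete Painlevé system is known from the generalized Charlier polynomials [18]. By the second equation, $d_n\notin[-\frac12,0]$ for $x>0$. As $d_n$ is continuous and vanishes at $x=0$, it is positive. The polynomial identity above now reads, for $n\ge0$,
$$Q_{n+1}=zQ_n+u_n(Q_n-\gamma_nzQ_{n-1}),\qquad u_n=\frac{\kappa\epsilon_{n+1}}{d_n+\frac12}\in(0,x).\tag{13}$$

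**Ladder equations.** Let $A_n=e^{-v}Q_n(t)Q_{n-1}(s)/h_{n-1}$, with $A_0=0$, and let $B_n$ be the same expression with $s$ and $t$ exchanged. By the first line of (11), the sum giving $t\partial_tK_n$ at fixed $x$ telescopes to $-\kappa(A_n-B_n)$.

Next let $S_t(z)=\sum_{j<n}Q_j(z)Q_j(t)/h_j$. Differentiating the inverse Gram matrix gives $\partial_\kappa S_t(s)=\langle zS_s,S_t\rangle+\langle S_s,zS_t\rangle$. By the reproducing property this equals $(t+s)S_t(s)-e^v(A_n+B_n)$. Hence $\partial_\kappa K_n=-(A_n+B_n)$ at fixed $t$. In the variables $(x,v)$, these two derivatives become
$$K_n'=-\frac{A_n-B_n}{t-s},\qquad \dot K_n=\frac{sA_n-tB_n}{t-s}.\tag{14}$$
By (13), $A_{n+1}=(t+u_n)(K_{n+1}-K_n)-u_ntB_n$, and symmetrically for $B_{n+1}$. Inserting this into (14) at index $n+1$, we find
$$\dot K_{n+1}=u_n\,(K_n-K_n'-K_{n+1}),\qquad u_n\dot K_n=K_n-K_{n+1}-K_{n+1}' .\tag{15}$$

**The least-squares problem.** Write $(\cdot,\cdot)$ for the scalar product of $L^2[-x,x]$. For $n\ge0$, let $\Psi_n$ solve
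$$(1-\partial^2)^n\Psi_n=v,\qquad \partial^j\Psi_n(\pm x)=0\quad(0\le j<n).\tag{16}$$
A solution of the homogeneous problem satisfies $\|(1-\partial)^n\Psi\|^2=(\Psi,(1-\partial^2)^n\Psi)=0$, and so vanishes. Thus $\Psi_n$ exists and is unique, odd in $v$ and smooth in $x$.

Let $E_n=(1-\partial)^n\Psi_n$. Since $(1+\partial)^nE_n=v$, the function $E_n-(v-n)$ belongs to $\mathcal V_n$. Integration by parts gives $(E_n,f)=(\Psi_n,(1+\partial)^nf)$. This vanishes for $f\in\mathcal V_n$, and also for $f=1$ because $\Psi_n$ is odd. Therefore
$$E_n=W_n-(n-v),\qquad E_n\perp\mathbb R+\mathcal V_n .\tag{17}$$

We now use the classical zero count for Chebyshev systems [19]. By Rolle's theorem, a nonzero element of $\mathbb R+\mathcal V_k$ has at most $k$ real zeros, counted with multiplicity. So for any $k$ given points, some element changes sign exactly at those points. It follows that *a nonzero analytic function orthogonal to $\mathbb R+\mathcal V_n$ changes sign at least $n+1$ times in $(-x,x)$.*

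Let $n\ge1$. Then $E_n$, $E_n'$ and $L_n:=E_n''=W_n''$ have at least $n+1$, $n$ and $n-1$ zeros in $(-x,x)$. In particular $E_n$ is not linear, so $L_n$ is a nonzero element of $\mathcal V_n$. Hence these are all the real zeros of the three functions, and they interlace. Let $\xi\in(-x,x)$ be the largest zero of $E_n'$. Since $E_n'(\infty)=1$,
$$L_n(v)=\ell_n\frac{e^{-v}}{(n-1)!}\prod_{i=1}^{n-1}(v-v_i),\qquad -x<v_i<\xi,\qquad \int_\xi^\infty L_n\,dv=1.\tag{18}$$
Thus $\ell_n>0$, and $E_n$, $E_n'$, $L_n$ and $W_n=I^2L_n$ are all positive on $[x,\infty)$.

By uniqueness in (16), an odd solution of $(1-\partial^2)^nf=0$ with $\partial^jf(x)=0$ for $j<n-1$ is determined by $\partial^{n-1}f(x)$. Three such solutions are
$$\Psi_{n-1}-\Psi_n,\qquad \dot\Psi_n,\qquad \Psi_n-(1-\partial^2)\Psi_{n+1}.$$
Their values of $(-\partial)^{n-1}f(x)$ are $E_{n-1}(x)$, $E_n(x)$ and $E_{n+1}(x)$. For the second one, this follows by differentiating the boundary conditions in $x$. The three solutions are therefore proportional, with known ratios. Applying $(1-\partial)^n$ shows that the $E_n$ obey (15), with $u_n$ replaced by $\tilde u_n=E_{n+1}(x)/E_n(x)>0$. The linear parts $v-n$ cancel, so the same holds for $W_n$, and hence for $\tilde K_n=I^{1/2}W_n$.

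**Proof of (7).** Direct integration gives $K_1=\tilde K_1=e^{-v}x/\sinh x$. Assume that $K_n=\tilde K_n$. For either family, let $\ell_k$ be the coefficient of $e^{-v}v^{k-1}/(k-1)!$ in its $k$-th member. The leading coefficients in (15) give
$$\dot\ell_k=-u_{k-1}\ell_k,\qquad \ell_{n+1}=(1+u_{n-1}u_n)\,\ell_n .$$
As $\ell_n>0$ is common to both families, $\tilde u_{n-1}=u_{n-1}=:u$. For both families, $y=\ell_n/\ell_{n+1}$ lies in $(0,1)$ and solves
$$\dot y=1/u-(u+1/u)\,y .$$
Since $1/u>1/x$, the difference of two distinct solutions is unbounded as $x\to0$. Hence the two functions $y$ agree, and $\tilde u_n=u_n$.

The second equation in (15) now gives $K_{n+1}-\tilde K_{n+1}=C(x)e^{-v}$. The first gives $\dot C=-u_nC$, so $|C|$ is nonincreasing. Let $v=x\to0$. By (9), $K_{n+1}\to\sum_{j\le n}(3/2)_j/j!=(5/2)_n/n!$. By (18), $L_{n+1}\to e^{-v}v^n/n!$ coefficientwise, so $\tilde K_{n+1}=I^{5/2}L_{n+1}$ has the same limit. Thus $C=0$, which completes the induction.

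## Results for $p$ vicious walkers

Equation (7) can be written as
$$K_p(v)=\frac1{\Gamma(5/2)}\int_0^\infty w^{3/2}L_p(v+w)\,dw .\tag{19}$$
Since $dG/d\tau=M/(2[\tau(1-\tau)]^{3/2})$, the joint pdf of $(x,G)$ is $F_pK_p(x+G^2/2)/(\sqrt{2\pi}\,x)$. Integrating over $G$ gives $x\dot F_p/F_p=I^{1/2}K_p(x)$. The moments $\mu_k=\int_0^\infty w^kL_p(x+w)\,dw$ therefore satisfy
$$\mu_0=1-E_p'(x)<1,\qquad \mu_1=p-x+E_p(x)>p-x,\qquad \mu_2=2x\dot F_p/F_p .\tag{20}$$

**There are only two shapes.** By (18), $L_p$ is log-concave on $[x,\infty)$. Marginals of log-concave functions are log-concave [20], so by (19) the same holds for $K_p$. By (4) and (6), $P_p$ is proportional at fixed $M$ to $(v+x)^{3/2}K_p(v)$. This function is strictly log-concave on $[x,\infty)$ and vanishes at infinity. Its logarithmic derivative at $v=x$ is
$$\frac{3}{4x}-\frac{3}{2\rho_p(x)},\qquad\text{where}\quad \rho_p(x)=-\frac{3K_p(x)}{2K_p'(x)}=\frac{\mu_{3/2}}{\mu_{1/2}} .\tag{21}$$
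So $P_p$ has the one-peak shape of (i) if $2x\ge\rho_p(x)$, and the two-peak shape otherwise.

By (18), $L_p(x+w)$ is a positive combination of the functions $w^ke^{-w}$ with $k<p$. Also, $\log\mu_k$ is convex in $k$. These two facts give
$$\tfrac32\le\rho_p\le p+\tfrac12,\qquad \mu_1/\mu_0\le\rho_p\le\mu_2/\mu_1 .\tag{22}$$

**Dependence on $p$.** For any real $\lambda$, the function $E_{p+1}-\lambda E_p$ is orthogonal to $\mathbb R+\mathcal V_p$. Its second derivative $L_{p+1}-\lambda L_p$ thus has at least $p-1$ zeros in $(-x,x)$. The polynomial part has degree $p$, which leaves at most one zero in $[x,\infty)$. Hence $L_{p+1}/L_p$ is injective on $[x,\infty)$. It tends to $+\infty$, so it is strictly increasing.

Now $K_{p+1}(v)/K_p(v)$ is the mean of $L_{p+1}(w)/L_p(w)$ under the weight $(w-v)^{3/2}L_p(w)$ on $w>v$. Its derivative in $v$ is the covariance of this ratio with $-3/[2(w-v)]$. Both are strictly increasing in $w$, so
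$$(K_{p+1}/K_p)'>0\quad\text{on }[x,\infty).\tag{23}$$
In particular $\rho_{p+1}(x)>\rho_p(x)$.

**Dependence on $M$.** The operator $\Theta=x\partial_x+v\partial_v$ is $x\partial_x$ at fixed $\tau$. Differentiating $(E_p,f)=0$ in $x$ gives
$$(\Theta E_p,f)=-(E_p,(vf)'),\qquad f\in\mathbb R+\mathcal V_p .$$
So $\Theta E_p$ lies in the orthogonal complement of $\mathbb R+\mathcal V_{p-1}$ inside $\mathbb R+\mathbb Rv+\mathcal V_{p+1}$. This complement has dimension three. It is spanned by $E_{p-1},E_p,E_{p+1}$, which are independent by (18). Thus
$$\Theta E_p=-aE_{p+1}+bE_p+cE_{p-1},$$
with coefficients that depend only on $x$ and $p$.

The leading terms give $a=p\ell_p/\ell_{p+1}>0$. The choice $f=v^{p-1}e^{-v}$ gives $c\,\nu_{p-1}=\nu_p$, where $\nu_n=(E_n,v^ne^{-v})$. By (17),
$$\frac{\ell_{n+1}}{n!}\,\nu_n=(E_n,E_{n+1}-E_n)=-\|E_{n+1}-E_n\|^2<0,$$
so $c>0$. We keep the components in $\mathcal V_{p+1}$ and use $\Theta I^{1/2}=I^{1/2}(\Theta+\frac12)$. The result is
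$$\Theta\log K_p=b+\frac12-a\,\frac{K_{p+1}}{K_p}+c\,\frac{K_{p-1}}{K_p}.\tag{24}$$

By (23), the right side has a negative derivative in $v$. Hence the mixed derivative of $\log K_p$ with respect to the variables $x$ and $v/x$ is negative. Since $v/x$ is an increasing function of $|\tau-\frac12|$ alone, this proves (iii).

At $v/x=1$, the same inequality says that $x/\rho_p(x)$ is strictly increasing. By (22) it goes from $0$ to $\infty$. The equation $2x=\rho_p(x)$ therefore has a unique solution $x_p^*=(M_p^*)^2$, which proves (i). Because $\rho_{p+1}>\rho_p$, we also have $M_{p+1}^*>M_p^*$.

**A variance estimate.** Let $R(x)=\mu_2-(p-x)^2$. We have $\partial_x\log h_n=-\langle zQ_n,Q_n\rangle/h_n=\delta_{n+1}-\delta_n$, a number of modulus at most one. So $|\delta_p|\le p$, and $\partial_x\log T_p=\delta_p$ for $T_p=\prod_{n<p}h_n$.

Moreover, $T_p$ is the determinant $\det[\partial_\alpha^i\partial_\beta^j\phi]_{0\le i,j<p}$, which depends only on $\alpha\beta=x^2/4$. Jacobi's identity $\partial_\alpha\partial_\beta\log T_p=T_{p+1}T_{p-1}/T_p^2$ then reads $\partial_x(x\delta_p)=x\gamma_p$. With (9) and (20), we find
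$$R=p-x^2+2x\delta_p,\qquad \dot R=-2x\epsilon_p,\qquad R\le R(0)=p .\tag{25}$$

The coefficient of $z^{p-2}$ in the second line of (11) gives $\kappa\delta_p=pd_{p-1}+\kappa^2\gamma_p\gamma_{p-1}$, which also holds for $p=1$ by the definition of $d_0$. By (12), the right side equals $\kappa^2\gamma_p+d_pd_{p-1}/\theta$, where $\theta=\epsilon_p/\gamma_p$. Again by (12), $4d_pd_{p-1}\le(p\theta-\frac12)^2$. Hence
$$R+x^2\epsilon_p=p+\frac{4d_pd_{p-1}}{\theta}\le p^2\theta+\frac1{4\theta}.$$

Fix any $\theta_0>0$ and consider $R(x)+x^2\theta_0/(1+\theta_0)$. By (25) it tends to $-\infty$ as $x\to\infty$, so it attains its maximum. If this happens at some $x>0$, then (25) gives $\theta=\theta_0$ there. If it happens at $x=0$, the maximum is $p$. In both cases the maximum is at most $p^2\theta_0+1/(4\theta_0)$. We use $\theta_0/(1+\theta_0)\ge\theta_0-\theta_0^2$ and choose $\theta_0=1/(2\sqrt{p^2-x^2})$, to get
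$$R(x)\le\sqrt{p^2-x^2}+\frac{x^2}{4(p^2-x^2)},\qquad 0<x<p .\tag{26}$$

**The conditional law in the left tail.** On $[x,\infty)$ both $W_p$ and $E_p$ are positive, so $W_p\ge(p-v)_+$. By (7),
$$K_p(v)\ge\frac{(p-v)_+^{3/2}}{\Gamma(5/2)} .$$
The conditional pdf of $G$ is $2K_p(x+G^2/2)/(\sqrt{2\pi}\,\mu_2)$. For $x<p$, the conditional pdf of $Y=G/\sqrt{2(p-x)}$ is therefore at least
$$\frac{(p-x)^2}{\mu_2}\,\omega(y)\ \ge\ \Big(1-\frac{R}{(p-x)^2}\Big)\,\omega(y).$$
Put $\eta_0=\sqrt{p/(p-x)^3}$. By (26), $R/(p-x)^2\le\sqrt2\,\eta_0+\eta_0^2/8$. This is at most $\frac32\eta_0$ when $\eta_0\le\frac23$, and for larger $\eta_0$ the bound (3) is trivial. This proves (iv).

Now take $M=m\sqrt p$ with $0<m<1$ fixed. Then $\eta=O(1/p)$. Undoing the change of variable (2), the conditional pdf of $\tau_M$ converges in total variation, with error $O(1/p)$, to
$$\frac{m}{3\pi(1-m^2)^2}\,\frac{\big[2(1+m^2)\tau(1-\tau)-m^2\big]_+^{3/2}}{[\tau(1-\tau)]^3}.\tag{27}$$
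The summit is thus spread over the macroscopic interval $|2\tau-1|\le\sqrt{(1-m^2)/(1+m^2)}$. This interval shrinks to a point as $m\to1$. By (iii), $\tau_M$ therefore concentrates at $\frac12$ for every fixed $m\ge1$.

The pdf of $Y$ decreases with $|y|$, so its convergence to $\omega$ also holds pointwise for $y\ne0$. Hence $(v+x)^{3/2}K_p(v)$, suitably normalized, converges at each $w=v/p>m^2$ to $[(w+m^2)(1-w)_+]^{3/2}$. These functions are unimodal, so their maximizers converge. For $m<1/\sqrt3$ the limit is $w=(1-m^2)/2$, and the two peaks of $P_p$ tend to
$$\tau_\pm=\frac12\pm\frac12\sqrt{\frac{1-3m^2}{1+m^2}} .\tag{28}$$

**The critical height.** By (20) and (22), $\rho_p>p-x$, which gives $3x_p^*>p$.

For the upper bound in (1), we check that $\rho_p\le2x$ at $x=(p+2)/3$. For $p\le2$ this follows from $\rho_p\le p+\frac12$. For $p\ge3$, Eqs. (20) and (22) give $\rho_p\le p-x+R/(p-x)$, so it suffices that $R\le4(p-1)/3$. For $p\ge4$ this follows from $R\le p$. For $p=3$, Eq. (26) gives $R<2.61<8/3$.

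It remains to find the constant term in (1). We take $p$ large, so that $p/3\le x_p^*\le2p/5$.

First we show that (26) is sharp. By (12), $2d_n+\frac12=(\frac14+x^2\epsilon_n\epsilon_{n+1})^{1/2}$ and $n\epsilon_n\le d_n+d_{n-1}+\frac12$. So $\bar\epsilon_n=\sup_{k\ge n}\epsilon_k\le1$ satisfies
$$n^2\bar\epsilon_n^{\,2}\le\tfrac14+x^2\bar\epsilon_{n-1}^{\,2}.$$
Iterating from $N=p-\lfloor\sqrt p\rfloor$ to $p$ gives, uniformly for $0<x\le2p/5$,
$$\epsilon_p^2\le\frac1{4(N^2-x^2)}+\Big(\frac xN\Big)^{2\sqrt p}=\frac{1+O(p^{-1/2})}{4(p^2-x^2)} .$$
Integrating (25) and comparing with (26), we obtain in this range
$$R=\sqrt{p^2-x^2}+O(\sqrt p).\tag{29}$$

Next, $E_p(x)$ and $E_p'(x)$ are exponentially small in $p$, uniformly for $p/3\le x\le2p/5$. Indeed, (18) gives $L_p'/L_p\ge-1+(p-1)/(v+x)$ for $v>\xi$. So $L_p$ increases on $[\xi,x]$, and $E_p'(x)\le2xL_p(x)$. Since $E_p$ is convex on $[\xi,x]$ and has a zero there, $E_p(x)\le2xE_p'(x)$. The same differential inequality, together with $\int_\xi^\infty L_p\,dv=1$, gives
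$$1\ge\int_{p-x}^{p-x+1}L_p\,dv\ge L_p(x)\,e^{2x-p-1}\Big(\frac p{2x}\Big)^{p-1}.$$
The factor multiplying $L_p(x)$ grows exponentially, because $q-1-\log q$ is bounded away from zero for $q=2x/p\in[\frac23,\frac45]$.

Finally, let $X$ have the density $L_p(x+w)/\mu_0$ on $w>0$. By (20), its mean is $p-x$ and its variance is $R$, up to exponentially small errors. For a log-concave law, the third absolute central moment is at most a universal constant times the cube of the standard deviation [21]. Here it is therefore $O(p^{3/2})$. For $a=\frac12$ and $a=\frac32$, the quadratic Taylor polynomial of $y^a$ at $y=1$ has error $O(|y-1|^3)$ on all of $y\ge0$. Hence
$$\mathbb E\,X^a=(p-x)^a\Big[1+\frac{a(a-1)}2\,\frac R{(p-x)^2}+O(p^{-3/2})\Big].$$
Taking the ratio and using (29),
$$\rho_p(x)=p-x+\frac12\sqrt{\frac{p+x}{p-x}}+O(p^{-1/2}).\tag{30}$$
At $x=x_p^*=p/3+O(1)$, the equation $2x=\rho_p(x)$ becomes $3x_p^*=p+1/\sqrt2+O(p^{-1/2})$. This completes the proof of (ii).

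## Application to stochastic growth processes

We now turn to the maximum $\mathcal M$ of $\mathcal A_2(r)-r^2$ and its position $\mathcal T$, which have a joint density [6]. Corollary 1.3 of Ref. [11] states that, in distribution,
$$(\mathcal M_p,\mathcal T_p):=\Big(2p^{1/6}(M-\sqrt p),\ 2p^{1/3}(\tau_M-\tfrac12)\Big)\longrightarrow(\mathcal M,\mathcal T).\tag{31}$$
Uniformly for $(\mathcal M_p,\mathcal T_p)$ in compact subsets of $(-\infty,0)\times\mathbb R$, we have $p-M^2\sim|\mathcal M_p|\,p^{1/3}$. Therefore
$$Y=\mathcal T_p\sqrt{2/|\mathcal M_p|}+o(1),\qquad \eta=\tfrac32|\mathcal M_p|^{-3/2}+o(1).$$

Let $\varphi\ge0$ be continuous, with compact support in $(-\infty,0)\times\mathbb R$. By (3),
$$\mathbb E\,\varphi(\mathcal M_p,Y)\ge\mathbb E\Big[(1-\eta)\int\varphi(\mathcal M_p,y)\,\omega(y)\,dy\Big].$$
Both sides converge by (31). Disintegrating the limiting inequality, we find that for almost every $H>0$ and every Borel set $S$,
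$$\Big|\,\mathrm{Prob}\big(\mathcal T\sqrt{2/H}\in S\ \big|\ \mathcal M=-H\big)-\int_S\omega(y)\,dy\,\Big|\le\frac32\,H^{-3/2}.\tag{32}$$
The summit of an unusually low droplet is thus spread over $|r|\le\sqrt{H/2}$, with a density asymptotically proportional to $(H-2r^2)^{3/2}$. This window is narrower, by a factor $\sqrt2$, than the region where the parabola $-r^2$ exceeds the level $-H$.

Statement (iii) implies that $|\tau_M-\frac12|$ decreases stochastically with $M$, and this also passes to the limit (31). For intervals $J<J'$ of positive length and every $r>0$,
$$\mathrm{Prob}\big(|\mathcal T|>r\mid\mathcal M\in J\big)\ge\mathrm{Prob}\big(|\mathcal T|>r\mid\mathcal M\in J'\big).\tag{33}$$

The two-peak shape, on the other hand, does not survive at this scale, since $M_p^*\sim\sqrt{p/3}$ lies far below $\sqrt p$. Indeed, by (i) and (31), $\mathrm{Prob}(\mathcal M\in J,\ \mathcal T\in S+r)$ is nonincreasing in $r\ge0$ for all intervals $J$ and $S\subset[0,\infty)$.

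These statements apply whenever the rescaled maximum and its position converge to $(\mathcal M,\mathcal T)$, the long-time limit being taken first. This is the case for the discrete polynuclear growth model in the droplet geometry, or equivalently for the directed polymer with geometric weights and one free end [2,3].

## Conclusion

For any number of non-intersecting Brownian bridges, we have shown that the change of shape noticed in Ref. [4] occurs exactly once, at the height given by (1). For large $p$ and $M=m\sqrt p$ there are three regimes. The position of the maximum is delocalized and bimodal for $m<1/\sqrt3$, delocalized and unimodal for $1/\sqrt3<m<1$, and concentrated at the midpoint for $m\ge1$. The two delocalized regimes and the left tail of the KPZ droplet are all images of the single law $\omega$. The second peak arises from the Jacobian of the change of variable (2), so we do not expect the value $1/\sqrt3$ to be universal, in contrast with (32). It would be interesting to find the analogue of (7) for non-intersecting excursions, which we have not treated.
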